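# The Number of Perturbation Directions Needed to Improve on Finite-Difference Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random-directions and simultaneous-perturbation stochastic approximation (RDSA and SPSA) can need far fewer measurements than finite-difference stochastic approximation (FDSA). In dimension $p$, FDSA uses $p$ directions, while the usual randomized algorithms use exponentially or infinitely many. This paper determines, within constant factors, the largest saving over FDSA that an RDSA design with $N\ge p$ fixed directions can guarantee. The criterion is the worst asymptotic mean-square error over smooth, strongly convex losses with identity Hessian at the minimizer. If the third derivative there is bounded in operator norm, the saving is of order $(\min\{N,p^2\}/p)^{1/2}$, and no SPSA design has a higher order. If that derivative is also separable in an unknown orthonormal frame, the order is $\min\{N,p^2\}/p$. For difference formulas of order $2r$, with the same conditions on the derivative of order $2r+1$, the two orders are $K^{1/(2r)}$ and $K$, where $K=\min\{p,(N/p)^{1/r}\}$. One explicit family of designs attains both. In the first class, that family reaches the full saving with $O(p^{r+1})$ directions, whereas a stored pool of independent Bernoulli vectors needs order $p^{2r+1}$ at least.**

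***Index Terms*—Deterministic perturbations, gradient approximation, lower bounds, noncommutative Khintchine inequality, relative efficiency, stochastic approximation.**

## I. Introduction

Many systems must be tuned by experiment or simulation. The loss $L\colon R^p\to R$ can then be measured with noise, but its gradient cannot. Stochastic approximation seeks the minimizer $\theta^*$ through the recursion

$$\theta_{k+1}=\theta_k-a_k\hat g_k. \tag{1.1}$$

In the three standard algorithms, $\hat g_k$ is an average of terms

$$w\,\frac{y(\theta_k+c_kd)-y(\theta_k-c_kd)}{2c_k}, \tag{1.2}$$

where $y(\cdot)$ is a noisy measurement of $L$ and $w,d\in R^p$. RDSA takes $w=d$ random with $Edd^T=I$. SPSA [22] takes $w_\ell=1/d_\ell$. FDSA, after a rescaling of $c_k$, averages over the $p$ choices $w=d=\sqrt p\,e_\ell$, where $e_\ell$ is a coordinate vector.

Chin [7] compared the three algorithms by their optimized asymptotic mean-square errors (m.s.e.). For a separable loss, he found that Bernoulli SPSA, Gaussian RDSA, and FDSA need numbers of measurements in the ratio $1:3:p$. He also noted that the ratio changes with the mixed third derivatives.

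These three algorithms use $2^{p-1}$, infinitely many, and $p$ directions, respectively. We ask how far the advantage over FDSA can be pushed with a given number $N$ of directions, when the derivatives of $L$ are not known in advance. The question matters whenever the perturbations come from a fixed list [4], [19], [24] or from a finite pool of random seeds [20].

We also treat higher-order differences. Let $2r$ be the order of the difference formula, so that (1.2) has $r=1$, and put

$$m=2r+1,\qquad K=\min\{p,(N/p)^{1/r}\}. \tag{1.3}$$

The *saving* of an algorithm is the factor by which it reduces the number of measurements that FDSA needs for the same worst-case asymptotic m.s.e. Both algorithms use the same difference formula, and the Hessian at $\theta^*$ is normalized to $I$. Under the conditions of Section II we prove the following.

1. Suppose the $m$th derivative at $\theta^*$ has operator norm at most one. The largest saving of an RDSA design with $N$ directions lies between $K^{1/(2r)}/77$ and $19K^{1/(2r)}$. For $r=1$ the upper bound also covers all SPSA designs.
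2. Suppose this derivative is also separable in an unknown orthonormal frame. The largest saving of an RDSA design then lies between $K/(308r)$ and $3K$. For $r=1$, order $p^2$ directions are thus necessary and sufficient to keep a saving of order $p$, as in [7], over all rotations of the loss.
3. Suppose $N$ independent Bernoulli vectors are drawn once and then reused with least-squares weights. With high probability, the saving in the first class is $O_r\big((1+N/p^{2r})^{1/(2r)}\big)$.

Earlier comparisons optimize over independent components [21] or compare particular distributions [6]. Work on deterministic perturbations uses Hadamard or coordinate lists of length about $p$, or lexicographic lists of exponential length [4], [19]. Spherical designs with as few as $p+1$ directions are used as gradient formulas in [14]. With unrestricted measurements, the minimax number of measurements on operator-norm Hölder classes grows as $p^2$; the upper bound is in [1] and the lower bound in [17], [25]. That criterion is uniform over the loss, unlike ours, but the order agrees with our endpoint $K=p$.

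It is classical that order $p^{r+1}$ points are needed to match all spherical or Bernoulli moments through degree $2r+2$ [2], [9]. In the Bernoulli case, codes achieve this size [2], [16]. An efficient design need not match those moments, however, so these results do not limit the saving. Bounds for approximate designs in Hilbert-space norms [5], [10] also measure a different error. To our knowledge, the dependence of the best saving on $N$ has not been determined before, even for $r=1$. The main new step is Proposition 2, which finds a bounded derivative tensor with large bias for an arbitrary set of $N$ directions.

Section II gives the conditions and the asymptotic m.s.e. Section III proves the bounds on the saving and constructs designs that attain them. Section IV examines particular designs, including random pools, and Section V concludes.

## II. Perturbation Designs and Their Asymptotic Errors

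### A. Conditions

A *design* is the distribution of a pair $(w,d)$ in $R^p\times R^p$ with all moments finite and $Ewd^T=I$. It *has at most $N$ directions* if $d$ lies almost surely on a fixed union of $N$ lines through the origin. Necessarily $N\ge p$. The probabilities of the lines and the lengths of $d$ are arbitrary, and the components of $d$ may be dependent. An *RDSA design* has $w=d$, and an *SPSA design* has $w_\ell=1/d_\ell$.

Following [13], fix distinct positive numbers $s_1,\dots,s_r$ and determine $\gamma_1,\dots,\gamma_r$ by

$$\sum_i\gamma_is_i=1,\qquad \sum_i\gamma_is_i^{2j+1}=0\quad(1\le j<r). \tag{2.1}$$

Expanding $\sum_i\gamma_is_i\prod_j(s_i^2-s_j^2)=0$ shows that $\kappa\equiv\sum_i\gamma_is_i^m=\pm\prod_js_j^2\ne0$. The estimated derivative along $d$ is

$$\frac1{2c_k}\sum_{i=1}^r\gamma_i\,[y(\theta_k+c_ks_id)-y(\theta_k-c_ks_id)]. \tag{2.2}$$

At each iteration, $\hat g_k$ is the average of $w$ times (2.2) over a batch of $q$ pairs $(w,d)$. The batches are independent and identically distributed (i.i.d.), and a uniformly chosen member of a batch has the distribution of the design. This covers both independent sampling and a sweep through a deterministic list, as in FDSA. After $k$ iterations, $n=2rqk$ measurements have been used.

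Put $\beta=2r/m$ and assume the following.

**C1:** $L$ has a bounded continuous $m$th derivative, and $\lambda I\preceq\nabla^2L\preceq\lambda'I$ for some $\lambda,\lambda'>0$.

**C2:** The additive measurement errors are i.i.d. and independent of the batches. They have mean zero, variance $\sigma^2>0$, and a finite fourth moment.

**C3:** $\theta_1$ is fixed, $a_k=a/k$ with $2a\lambda>\beta$, and $c_k=ck^{-1/(2m)}$ with $c>0$.

### B. Asymptotic Mean-Square Error

Let $H=\nabla^2L(\theta^*)$ and $T(x)=L^{(m)}(\theta^*)[x,\dots,x]$. Thus $T$ is a *form*, that is, a homogeneous polynomial, of degree $m$. Define

$$b(T)=E[wT(d)],\qquad V=E\|w\|^2,\qquad \nu=\tfrac12\sigma^2\sum_i\gamma_i^2 .$$

Results of the following type are standard [7], [11], [13], [22]. We include a proof to cover all the designs above.

*Proposition 1:* Under C1–C3, $k^\beta E\|\theta_k-\theta^*\|^2$ converges to

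$$\frac{a^2\nu}{qc^2}\operatorname{tr}\big[(2aH-\beta I)^{-1}Eww^T\big]+\Big(\frac{a\kappa c^{2r}}{m!}\Big)^2\big\|(aH-\tfrac\beta2I)^{-1}b(T)\big\|^2. \tag{2.3}$$

*Proof:* We use Chung's lemma [8] in the following form. If $\alpha_k\to\alpha>\gamma>0$ and

$$x_{k+1}=(1-\alpha_k/k)x_k+(A+o(1))k^{-1-\gamma},$$

then $k^\gamma x_k\to A/(\alpha-\gamma)$. For nonnegative $x_k$, an upper bound of this form gives the corresponding bound on the upper limit.

Write $\delta_k=\theta_k-\theta^*$, and let $C$ denote constants independent of $k$. By Taylor's formula and (2.1), the noise-free value of (2.2) is

$$d^T\nabla L(\theta_k)+c_k^{2r}R(\theta_k,c_k,d).$$

Here $|R|\le C\|d\|^m$, and $R(\theta,c,d)\to\kappa T(d)/m!$ as $(\theta,c)\to(\theta^*,0)$. Hence

$$\hat g_k=\nabla L(\theta_k)+c_k^{2r}\rho_k+\zeta_k+\xi_k/c_k .$$

The vector $\rho_k$ is the conditional mean of $wR$ and is bounded. The sampling error $\zeta_k$ has conditional mean zero and conditional fourth moment at most $C(1+\|\delta_k\|^4)$. The noise terms $\xi_k$ are i.i.d., with mean zero, finite fourth moment, and covariance $(\nu/q)Eww^T$.

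Expanding the fourth power in (1.1) and using $\delta_k^T\nabla L(\theta_k)\ge\lambda\|\delta_k\|^2$ gives

$$E\|\delta_{k+1}\|^4\le\Big(1-\frac{4a\lambda}k+\frac C{k^2}\Big)E\|\delta_k\|^4+\frac CkE\big[k^{-\beta/2}\|\delta_k\|^3+k^{-\beta}\|\delta_k\|^2+k^{-2\beta}\big].$$

By Young's inequality, the bracket is at most $\epsilon\|\delta_k\|^4+C_\epsilon k^{-2\beta}$ for any $\epsilon>0$. Since $4a\lambda>2\beta$, we obtain $E\|\delta_k\|^4=O(k^{-2\beta})$.

It follows that $\rho_k\to\rho\equiv\kappa b(T)/m!$ in mean square. Also, C1 gives $\|\nabla L(\theta_k)-H\delta_k\|\le C\|\delta_k\|^2$. Therefore

$$h_k\equiv\nabla L(\theta_k)-H\delta_k+c_k^{2r}(\rho_k-\rho)$$

satisfies $E\|h_k\|^2=o(k^{-\beta})$.

Define $z_1=\delta_1$ and $z_{k+1}=(I-a_kH)z_k-a_k(c_k^{2r}\rho+\xi_k/c_k)$. Then

$$\delta_{k+1}-z_{k+1}=(I-a_kH)(\delta_k-z_k)-a_k(h_k+\zeta_k).$$

For every $\epsilon>0$ and large $k$, this gives

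$$E\|\delta_{k+1}-z_{k+1}\|^2\le\Big(1-\frac{2a\lambda-\epsilon}k\Big)E\|\delta_k-z_k\|^2+o(k^{-1-\beta}).$$

Thus $E\|\delta_k-z_k\|^2=o(k^{-\beta})$. Chung's lemma, applied to the variance and the mean of each coordinate of $z_k$ in an eigenbasis of $H$, yields the two terms of (2.3). □

## III. Relative Efficiency with $N$ Directions

### A. Worst-Case Saving

Take $H=I$. Minimizing (2.3) over $c$ and substituting $n=2rqk$ gives the optimized asymptotic m.s.e.

$$A\,\big(V\|b(T)\|^{1/r}/n\big)^\beta, \tag{3.1}$$

where $A$ depends only on $a$, $\sigma$, and the difference formula. The number of measurements needed for a given accuracy is therefore proportional to $V\|b(T)\|^{1/r}$. For $r=1$ this is the efficiency criterion of [7].

We consider two classes of forms of degree $m$:

$$\mathcal G=\{T: |T(x)|\le\|x\|^m\text{ for all }x\},$$

$$\mathcal O=\Big\{\sum_{j=1}^pt_j(v_j^Tx)^m:\ v_1,\dots,v_p\text{ orthonormal},\ |t_j|\le1\Big\}\subset\mathcal G .$$

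By Banach's theorem [3], a symmetric multilinear form on Euclidean space has the same norm as its restriction to the diagonal. Hence $\mathcal G$ is the unit ball of the operator norm.

Every such $T$ comes from a loss that satisfies C1 and has $H=I$. An example is $\|\theta\|^2/2+\chi(\theta/\epsilon)T(\theta)/m!$, where $\chi$ is a smooth cutoff equal to one near zero and $\epsilon$ is small.

For either class $\mathcal T$, put $B(\mathcal T)=\max_{T\in\mathcal T}\|b(T)\|$. The worst-case cost of a design is $VB(\mathcal T)^{1/r}$, whether $c$ is tuned to the individual loss or to the class. FDSA has $V=p$ and $b_\ell(T)=p^rT(e_\ell)$, so it has $B=p^{m/2}$ on both classes. The *saving* of a design, which is the cost of FDSA divided by its own cost, is thus

$$S(\mathcal T)=\frac pV\Big(\frac{p^{m/2}}{B(\mathcal T)}\Big)^{1/r}. \tag{3.2}$$

### B. Bound for General Losses

*Proposition 2:* Let a design have at most $N$ directions, and suppose that for some $0<\eta\le1$,

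$$w^Td\ge\eta\|w\|\|d\|\quad\text{a.s.} \tag{3.3}$$

Then

$$V^rB(\mathcal G)\ge\frac{\eta^{2r-1}p^{2r+1/2}}{19r\sqrt K},\qquad\text{and hence}\qquad S(\mathcal G)\le19\,\eta^{-2}K^{1/(2r)}. \tag{3.4}$$

For $r=1$, (3.4) also holds with $\eta=1$ if (3.3) is replaced by $w^Td=p$ a.s.

Every RDSA design satisfies (3.3) with $\eta=1$. Every SPSA design has $w^Td=p$. If its components have magnitudes in $[\delta,\delta']$, it also satisfies (3.3) with $\eta=\delta/\delta'$.

The proof uses two lemmas. The first is a dual form of the noncommutative Khintchine inequality of Lust-Piquard and Pisier [18]. Its short proof is the truncation argument of Haagerup and Musat [15].

*Lemma 1:* Let $\varphi$ be a linear map from real matrices of a fixed size to $R^p$, with $\|\varphi(A)\|\le B\|A\|_{\rm op}$. If $\sum_{\ell=1}^pA_\ell^TA_\ell\preceq K_0I$ and $\sum_{\ell=1}^pA_\ell A_\ell^T\preceq K_0I$, then

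$$\sum_{\ell=1}^p\varphi_\ell(A_\ell)\le B\sqrt{3K_0p}.$$

*Proof:* By scaling, take $K_0=1$. Let $\Gamma<\infty$ be the supremum of the left side over all admissible families. For one such family, put $X=\sum_\ell\varepsilon_\ell A_\ell$ with independent uniform signs $\varepsilon_\ell$. The inequality $(C+C^T)^2\preceq2(CC^T+C^TC)$ gives

$$E(X^TX)^2=\Big(\sum_\ell A_\ell^TA_\ell\Big)^2+\sum_{i<\ell}(A_i^TA_\ell+A_\ell^TA_i)^2\preceq I+2\sum_{i\ne\ell}A_i^TA_\ell A_\ell^TA_i\preceq3I.$$

In the same way, $E(XX^T)^2\preceq3I$.

Obtain $Y$ from $X$ by truncating its singular values at $\tau=\sqrt3/2$, and put $Z=X-Y$. Since $(s-\tau)_+\le s^2/(4\tau)$, we have $Z^TZ\preceq(X^TX)^2/12$. Thus $EZ^TZ\preceq I/4$, and likewise $EZZ^T\preceq I/4$. By Bessel's inequality, the matrices $2E[\varepsilon_\ell Z]$ form an admissible family. Therefore

$$\sum_\ell\varphi_\ell(A_\ell)=E\,\varepsilon^T\varphi(Y)+\sum_\ell\varphi_\ell(E[\varepsilon_\ell Z])\le\tau B\sqrt p+\Gamma/2 .$$

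Taking the supremum gives $\Gamma\le B\sqrt{3p}$. □

The second lemma builds suitable matrices from the directions alone. The $(r+1)$th tensor powers of the directions span at most $N$ dimensions. We remove one tensor factor at a time, and each removal divides the dimension of an exceptional subspace by at least $K_0$.

*Lemma 2:* Let $u_1,\dots,u_N\in R^p$ and $K_0\ge1$. There are orthogonal projections $P_j$ on $(R^p)^{\otimes j}$, $1\le j\le r+1$, with the following properties.

(a) $P_{r+1}$ fixes every $u_i^{\otimes(r+1)}$.

(b) $\operatorname{rank}P_1\le N/K_0^r$.

(c) For each $j\le r$, the maps $A_{j\ell}\,y=P_{j+1}\big(e_\ell\otimes(I-P_j)y\big)$ satisfy

$$\sum_\ell A_{j\ell}^TA_{j\ell}\preceq K_0I,\qquad\sum_\ell A_{j\ell}A_{j\ell}^T\preceq I .$$

*Proof:* Let $P_{r+1}$ project onto the span of the $u_i^{\otimes(r+1)}$. Given $P_{j+1}$, write $J_\ell y=e_\ell\otimes y$ for $y\in(R^p)^{\otimes j}$, and form the partial trace

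$$G_j=\sum_\ell J_\ell^TP_{j+1}J_\ell\succeq0 .$$

Since $\sum_\ell J_\ell J_\ell^T=I$, we have $\operatorname{tr}G_j=\operatorname{rank}P_{j+1}$. Let $P_j$ project onto the eigenspaces of $G_j$ with eigenvalues greater than $K_0$. Then $\operatorname{rank}P_j\le\operatorname{rank}P_{j+1}/K_0$, which gives (b). The two sums in (c) equal $(I-P_j)G_j(I-P_j)$ and $P_{j+1}\big(I\otimes(I-P_j)\big)P_{j+1}$, respectively, and (c) follows. □

*Proof of Proposition 2:* Write $B=B(\mathcal G)$. For any orthogonal projection $Q$ on $R^p$, the identity $Ewd^T=I$ and Hölder's inequality give

$$\operatorname{tr}Q=Ew^TQd\le\big(E\|w\|\|Qd\|^m\big)^{1/m}\big(E\|w\|\big)^{2r/m}.$$

Consequently

$$E\|w\|\|Qd\|^m\ge(\operatorname{tr}Q)^m/V^r. \tag{3.5}$$

First suppose $K=p$. The forms $T_\ell(x)=x_\ell\|x\|^{2r}$ belong to $\mathcal G$. By (3.3), and by (3.5) with $Q=I$,

$$pB\ge\sum_\ell b_\ell(T_\ell)=E\big[(w^Td)\|d\|^{2r}\big]\ge\eta p^m/V^r. \tag{3.6}$$

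This implies the first inequality in (3.4).

Now suppose $K=(N/p)^{1/r}$. Apply Lemma 2 to vectors spanning the $N$ lines, with

$$K_0=\big((m+1)N/p\big)^{1/r}\le4K.$$

Put $Q=I-P_1$. Then $\operatorname{tr}Q\ge pm/(m+1)$, so $(\operatorname{tr}Q)^m\ge p^m/e$.

To a linear map $A\colon(R^p)^{\otimes j}\to(R^p)^{\otimes(j+1)}$ associate the form

$$T_A(x)=\|x\|^{2(r-j)}\langle x^{\otimes(j+1)},Ax^{\otimes j}\rangle .$$

It has degree $m$ and satisfies $|T_A(x)|\le\|A\|_{\rm op}\|x\|^m$. Lemma 1 therefore applies to $\varphi(A)=b(T_A)$. With $F_j(w,x)=\sum_\ell w_\ell T_{A_{j\ell}}(x)$, it gives

$$EF_j(w,d)\le B\sqrt{12Kp},\qquad 1\le j\le r. \tag{3.7}$$

We next bound a weighted sum of the $F_j$ from below. Fix a realization with $d\ne0$, and put $x=d/\|d\|$ and $y_j=(I-P_j)x^{\otimes j}$. Then $y_1=Qx$, and $y_{r+1}=0$ by Lemma 2(a). We have

$$\begin{aligned}F_j(w,x)&=\langle x^{\otimes(j+1)}-y_{j+1},\,w\otimes y_j\rangle\\&=(w^Tx)\|y_j\|^2-\langle y_{j+1},w\otimes y_j\rangle\\&\ge\|w\|\big(\eta\|y_j\|^2-\|y_j\|\|y_{j+1}\|\big).\end{aligned} \tag{3.8}$$

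Set $\alpha_j=\eta^{r-j}\|y_j\|$. Then

$$\eta^{2(r-j)}F_j(w,x)\ge\eta\|w\|(\alpha_j^2-\alpha_j\alpha_{j+1})\ge\tfrac12\eta\|w\|(\alpha_j^2-\alpha_{j+1}^2).$$

The right side telescopes over $j$. Multiplying the sum by $\|d\|^m$ gives

$$\sum_{j=1}^r\eta^{2(r-j)}F_j(w,d)\ge\tfrac12\eta^{2r-1}\|w\|\|d\|^{m-2}\|Qd\|^2\ge\tfrac12\eta^{2r-1}\|w\|\|Qd\|^m .$$

This also holds when $d=0$. Taking expectations and using (3.5) and (3.7), we obtain

$$rB\sqrt{12Kp}\ge\frac{\eta^{2r-1}p^m}{2eV^r}.$$

Since $2e\sqrt{12}<19$, the first inequality in (3.4) follows. In both cases the second follows from (3.2) and $(19r)^{1/r}\le19$.

Finally, let $r=1$ and $w^Td=p$. The Cauchy–Schwarz inequality gives $E\|Qd\|^2\ge(\operatorname{tr}Q)^2/V$ for every orthogonal projection $Q$. If $K=p$, the first two steps of (3.6) yield $pB\ge pE\|d\|^2\ge p^3/V$. Otherwise, the equalities in (3.8) and $y_2=0$ give $F_1(w,d)=p\|Qd\|^2$, where $\operatorname{tr}Q\ge3p/4$. Then (3.7) gives $B\sqrt{12Kp}\ge9p^3/(16V)$. Both bounds imply (3.4) with $\eta=1$. □

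### C. Bound for Rotated Separable Losses

The test loss in [7] is $\|\theta\|^2+\sum_\ell e^{\theta_\ell/p}$. At its minimizer, the Hessian is a multiple of $I$ and the $m$th derivative form is a multiple of $\sum_\ell x_\ell^m$. The next bound already holds on the orthogonal images of this one form. The frame is chosen greedily, in the manner of Dvoretzky and Rogers [12].

*Proposition 3:* For every RDSA design with at most $N$ directions, there is an orthonormal basis $v_1,\dots,v_p$ such that $T(x)=\sum_j(v_j^Tx)^m$ satisfies

$$\|b(T)\|\ge\frac{p^{m/2}}{(r+2)K^r}.$$

In particular, $S(\mathcal O)\le3K$.

*Proof:* Partition the sample space into events $\Omega_1,\dots,\Omega_N$ such that $d$ lies on the $i$th line on $\Omega_i$. Given $v_1,\dots,v_{j-1}$, let $Q$ project onto their orthogonal complement. By Jensen's inequality,

$$\sum_iE\big[\|Qd\|^{2r+2};\Omega_i\big]\ge(E\|Qd\|^2)^{r+1}=(p-j+1)^{r+1}.$$

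Choose $i$ with the largest summand, and let $v_j$ be a unit vector spanning the image of the $i$th line under $Q$. On $\Omega_i$ we have $|v_j^Td|=\|Qd\|$. Hence $E(v_j^Td)^{2r+2}\ge(p-j+1)^{r+1}/N$. This moment is also at least one, because $E(v_j^Td)^2=1$. Thus

$$\sum_jE(v_j^Td)^{2r+2}\ge\max\Big\{p,\frac{p^{r+2}}{(r+2)N}\Big\}\ge\frac{p^{r+1}}{(r+2)K^r}. \tag{3.9}$$

For independent uniform signs $\varepsilon_j$, put $v_\varepsilon=\sum_j\varepsilon_jv_j$ and $T_\varepsilon(x)=\sum_j(\varepsilon_jv_j^Tx)^m$. Since $m$ is odd, the mean of $v_\varepsilon^Tb(T_\varepsilon)$ over the signs is the left side of (3.9). As $\|v_\varepsilon\|=\sqrt p$, some choice of signs gives the required basis. The last assertion follows from $V=p$ and $(r+2)^{1/r}\le3$. □

This simpler argument cannot replace Proposition 2. On $\mathcal G$ it adds nothing to (3.6) once $N\ge p^{3/2}$, although the best saving keeps growing until $N$ is of order $p^{r+1}$.

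### D. Designs That Attain the Bounds

*Proposition 4:* For every $r\ge1$ and $N\ge p$, there is an explicit RDSA design with at most $N$ directions for which

$$S(\mathcal G)\ge\frac{K^{1/(2r)}}{77}\qquad\text{and}\qquad S(\mathcal O)\ge\frac K{308r}.$$

If $N\ge2p$, all components of $d$ are $\pm1$, so it is also an SPSA design.

*Proof:* Let $\bar p<2p$ be the least power of two with $\bar p\ge p$. If $N<\bar p$, then $K<2$ and FDSA satisfies both bounds. Otherwise, let $h$ be the largest power of two such that $h\le\bar p$ and $\bar ph^r\le N$. Either $h=\bar p$ or $\bar p(2h)^r>N$, so $h\ge K/4$.

*Construction.* We start from the sign vectors of a dual BCH code [2]. For $h=1$, put $\Delta=1$. For $h\ge2$, index the coordinates by the finite field $F_h$ and set

$$\Delta_\omega=(-1)^{\operatorname{Tr}(\alpha_0\omega+\alpha_1\omega^3+\cdots+\alpha_r\omega^{2r+1})},\qquad\omega\in F_h .$$

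Here $\alpha_0,\dots,\alpha_r$ are independent and uniform in $F_h$, and $\operatorname{Tr}$ is the trace to $F_2$. The vector $\Delta$ takes at most $h^{r+1}$ values.

Let $U\subset F_h$ have even size between $2$ and $2r+2$. By the Vandermonde determinant, the sums $\sum_{\omega\in U}\omega^i$, $1\le i\le2r+2$, do not all vanish. In characteristic two, the sum with exponent $2i$ is the square of the sum with exponent $i$. Some sum with an odd exponent is therefore nonzero, which gives $E\prod_{\omega\in U}\Delta_\omega=0$. Thus every form of even degree at most $2r+2$ has the same mean at $\Delta$ as at a vector of independent signs.

Put $M=\bar p/h$, and let $f_1,\dots,f_M$ be the rows of a Hadamard matrix of order $M$. Choose $i$ uniformly and independently of $\Delta$, and set

$$\bar d=f_i\otimes\Delta\in\{\pm1\}^{\bar p}. \tag{3.10}$$

Let $w=d$ consist of the first $p$ coordinates of $\bar d$. Then $Edd^T=I$ and $V=p$, and there are at most $Mh^{r+1}=\bar ph^r\le N$ directions.

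*Reduction to blocks.* Regard $T$ as a form on $R^{\bar p}$ that ignores the added coordinates. It remains in the same class, and $\|b(T)\|\le\|E\bar dT(\bar d)\|$.

In the orthonormal basis $M^{-1/2}f_i\otimes e_\omega$, the vector $\bar d$ equals $\sqrt M\Delta$ in one of $M$ blocks and vanishes in the others. The $i$th block of $E\bar dT(\bar d)$ is therefore $M^rE\Delta T_i(\Delta)$, where $T_i$ is the restriction of $T$ to that block. Hence

$$\|b(T)\|\le M^{m/2}\max_i\|E\Delta T_i(\Delta)\|. \tag{3.11}$$

Each coordinate of $\Delta T_i(\Delta)$ is a form of degree $2r+2$. We may thus take $\Delta$ to have independent signs from now on.

Reversing the sign of $\Delta_\ell$ shows that

$$E\Delta_\ell T_i(\Delta)=\tfrac12E\,\Delta_\ell\big[T_i(\Delta)-T_i(\Delta-2\Delta_\ell e_\ell)\big].$$

Expand this using the symmetric multilinear form of $T_i$, with exponents inside brackets denoting repeated arguments. We get

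$$E\Delta T_i(\Delta)=\sum_{j=1}^m\binom mj(-2)^{j-1}z^{(j)},\qquad z^{(j)}_\ell=E\big\{\Delta_\ell^{j+1}\,T_i[\Delta^{m-j},e_\ell^j]\big\}.$$

Consequently

$$\|E\Delta T_i(\Delta)\|\le\tfrac12\,3^m\max_j\|z^{(j)}\|. \tag{3.12}$$

*The class $\mathcal G$.* The multilinear form has norm at most one, and $\|\Delta\|=\sqrt h$. Thus $\|z^{(1)}\|\le h^r$. For $j\ge2$, each of the $h$ coordinates of $z^{(j)}$ has magnitude at most $h^{(m-j)/2}$, so again $\|z^{(j)}\|\le h^r$. By (3.11) and (3.12),

$$B(\mathcal G)\le\tfrac12\,3^m\bar p^{\,m/2}h^{-1/2}\le(3\sqrt2)^mp^{m/2}K^{-1/2}.$$

The first claim follows, since $(3\sqrt2)^{m/r}\le(3\sqrt2)^3<77$.

*The class $\mathcal O$.* Here $T_i(x)=\sum_st_s(u_s^Tx)^m$, where $u_s\in R^h$ is the part of $v_s$ in block $i$. These vectors satisfy $\|u_s\|\le1$ and $\sum_su_su_s^T=I_h$. Comparison with Gaussian moments gives

$$\mu_s\equiv E(u_s^T\Delta)^{2r}\le(2r-1)!!\,\|u_s\|^{2r}\le r^r\|u_s\| .$$

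Since $z^{(1)}=\sum_st_s\mu_su_s$, we obtain $\|z^{(1)}\|^2\le\sum_s\mu_s^2\le r^{2r}h$. For $j\ge2$,

$$|z^{(j)}_\ell|\le\sum_s|u_{s\ell}|^jE|u_s^T\Delta|^{m-j}\le r^r\sum_su_{s\ell}^2=r^r .$$

Thus $\|z^{(j)}\|\le r^r\sqrt h$ for all $j$, and

$$B(\mathcal O)\le\tfrac12\,3^mr^r\bar p^{\,m/2}h^{-r}\le(3\sqrt2)^m(4r)^rp^{m/2}K^{-r}.$$

This gives the second claim. □

### E. Scope of the Comparison

The normalization $H=I$ is a convenience. By (2.3), using another fixed Hessian changes the savings by a factor bounded in terms of the condition number of $aH-\beta I/2$.

The other restrictions are substantive. As in [7], the limit in $n$ is taken for a fixed loss, and only then is the worst case taken. The design is also fixed before the loss. If a list is rotated once at random, our bounds apply to each realization, but they do not bound the average over rotations for one loss. Directions learned from the data are not covered.

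Some condition linking $w$ to $d$ is needed in Proposition 2. With weights of both signs, Richardson extrapolation along the same lines can cancel $b(T)$ entirely. This amounts to raising $r$, and it is the reason for treating all orders.

## IV. Studies of Particular Designs

### A. Exact Bias Coefficients

Let $r=1$, let $p$ be a power of two, and let $f_1,\dots,f_p$ be the rows of a Hadamard matrix. Consider three forms in $\mathcal G$:

$$T_1=\sum_\ell x_\ell^3,\qquad T_2=\sum_j\big(f_j^Tx/\sqrt p\big)^3,\qquad T_3=x_1\|x\|^2 .$$

Table I lists $\|b(T)\|$. Every design in it has $V=p$, so the entries are proportional to the numbers of measurements required. They follow by direct substitution. For a unit vector $v$, we use that $Ed_\ell(v^Td)^3$ equals $3v_\ell-2v_\ell^3$ for Bernoulli $d$ and $3v_\ell$ for Gaussian $d$.

**TABLE I. Exact Values of $\|b(T)\|$**

| Design | Directions | $T_1$ | $T_2$ | $T_3$ |
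|---|---|---|---|---|
| FDSA | $p$ | $p^{3/2}$ | $\sqrt p$ | $p$ |
| Hadamard list | $p$ | $\sqrt p$ | $p^{3/2}$ | $p$ |
| (3.10) with $h=p$ | at most $p^2$ | $\sqrt p$ | $(3-2/p)\sqrt p$ | $p$ |
| Bernoulli SPSA | $2^{p-1}$ | $\sqrt p$ | $(3-2/p)\sqrt p$ | $p$ |
| Gaussian RDSA | infinite | $3\sqrt p$ | $3\sqrt p$ | $p+2$ |

The $T_1$ column contains the ratio $1:3:p$ of [7]. On that form, $p$ Hadamard directions do as well as all Bernoulli directions. The $T_2$ column shows that an orthogonal change of coordinates reverses the ranking of the Hadamard list and FDSA. On $T_3$, none of these designs improves on FDSA.

### B. Random Pools

A simple way to limit the number of directions is to draw independent Bernoulli vectors $\Delta_1,\dots,\Delta_N\in\{\pm1\}^p$ once and then sample $d$ uniformly from them. Put $\Sigma=N^{-1}\sum_i\Delta_i\Delta_i^T$. If $\Sigma$ is invertible, the least-squares weights $w=\Sigma^{-1}d$ give a design. This design is far from optimal.

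*Proposition 5:* Let $N\ge p\ge2$. There is a constant $C_r$, depending only on $r$, such that with probability at least $1-C_rp^{-m}$ either $\Sigma$ is singular or

$$S(\mathcal G)\le C_r\big(1+N/p^{2r}\big)^{1/(2r)}.$$

*Proof:* Constants $C$ below depend only on $r$. Put $p'=p-1$ and write $\Delta_i=(\varepsilon_i,\sqrt{p'}\,u_i)$, where the unit vector $u_i\in R^{p'}$ is independent of the sign $\varepsilon_i$. Define a form in the last $p'$ coordinates by

$$T(x)=\sum_{i=1}^N\varepsilon_i(u_i^Tx)^m .$$

The first coordinate of $N^{-1}\sum_i\Delta_iT(\Delta_i)$ is $(p')^{m/2}(1+Z)$, where

$$Z=\frac1N\sum_{i\ne j}\varepsilon_i\varepsilon_j(u_i^Tu_j)^m,\qquad EZ^2\le2E(u_1^Tu_2)^{2m}\le Cp^{-m}.$$

Hence $Z\ge-1/2$ outside an event of probability at most $Cp^{-m}$.

We now bound the maximum $\|T\|$ of $|T|$ on the unit sphere. For a fixed unit vector $x$, the variable $\xi=u_1^Tx$ satisfies $|\xi|\le1$, $E\xi^{4m}\le Cp^{-2m}$, and $Ee^{p'\xi^2/4}\le\sqrt2$. For $0<s\le p'/8$, the Cauchy–Schwarz inequality therefore gives

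$$Ee^{s\varepsilon_1\xi^m}=E\cosh(s\xi^m)\le1+\tfrac12s^2E\big[\xi^{2m}e^{s\xi^2}\big]\le1+Cs^2p^{-m}.$$

It follows that $P(|T(x)|>t)\le2\exp(-st+CNs^2p^{-m})$.

The sphere has a $1/(2m)$-net with at most $(1+4m)^p$ points. By Banach's theorem, $T$ is $m\|T\|$-Lipschitz on the unit ball, so $\|T\|$ is at most twice the maximum of $|T|$ on the net. A union bound gives

$$\|T\|\le C(p/s+Nsp^{-m})$$

with probability at least $1-2e^{-p}$. Taking $W=(1+N/p^{2r})^{1/2}$ and $s=p'/(8W)$ yields $\|T\|\le CW$.

An $N\times p$ matrix of independent signs has operator norm at most $C(\sqrt N+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ [23, Th. 4.4.5]. Thus $\|\Sigma\|_{\rm op}\le C$ with probability at least $1-2e^{-p}$.

Suppose all three estimates hold and $\Sigma$ is invertible. Since $\Sigma\,b(T)=N^{-1}\sum_i\Delta_iT(\Delta_i)$, we get

$$B(\mathcal G)\ge\frac{\|b(T)\|}{\|T\|}\ge\frac{p^{m/2}}{CW}.$$

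Finally, $V=\operatorname{tr}\Sigma^{-1}\ge p$ because $\operatorname{tr}\Sigma=p$. Substitution in (3.2) completes the proof. □

For the ordinary difference (1.2) and large $p$, a random pool of $p^2$ directions therefore typically guarantees at most a constant saving on $\mathcal G$. The design (3.10) guarantees a saving of order $\sqrt p$ with the same number.

## V. Conclusion

Under the worst-case asymptotic m.s.e. criterion, the number of directions determines how much a fixed RDSA design can gain over FDSA. The best saving is of order $K^{1/(2r)}$ for general derivative forms and of order $K$ for forms separable in an unknown frame. Products of Hadamard rows and coded sign vectors attain both orders.

For the ordinary two-sided difference, a saving of order $s$ requires order $ps^2$ directions in the first class, for $1\le s\le\sqrt p$. It requires order $ps$ directions in the second class, for $1\le s\le p$. Lists of length proportional to $p$ can therefore guarantee only a constant saving, and going beyond order $p^2$ well-chosen directions improves only the constant. The sharp constants remain open, as does the removal of the factor involving $\eta$ for general SPSA designs when $r\ge2$.

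## References

[1] A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, "Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm," *J. Mach. Learn. Res.*, vol. 25, no. 370, pp. 1–50, 2024.

[2] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, pp. 567–583, 1986.

[3] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, pp. 36–44, 1938.

[4] S. Bhatnagar, M. C. Fu, S. I. Marcus, and I-J. Wang, "Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences," *ACM Trans. Model. Comput. Simul.*, vol. 13, pp. 180–209, 2003.

[5] R. Castellano, D. Grinko, S. Boreiri, N. Brunner, and J. Pauwels, "Stronger Welch bounds and optimal approximate $k$-designs," arXiv:2602.13099, 2026.

[6] Y. Chen, "Theoretical study and comparison of SPSA and RDSA algorithms," arXiv:2107.12771, 2021.

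[7] D. C. Chin, "Comparative study of stochastic algorithms for system optimization based on gradient approximations," *IEEE Trans. Syst., Man, Cybern. B*, vol. 27, pp. 244–249, 1997.

[8] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, vol. 25, pp. 463–483, 1954.

[9] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geom. Dedicata*, vol. 6, pp. 363–388, 1977.

[10] T. Dillon, "Fixed-strength spherical designs," arXiv:2502.06002, 2025.

[11] J. Dippon, "Accelerated randomized stochastic optimization," *Ann. Stat.*, vol. 31, pp. 1260–1281, 2003.

[12] A. Dvoretzky and C. A. Rogers, "Absolute and unconditional convergence in normed linear spaces," *Proc. Nat. Acad. Sci. USA*, vol. 36, pp. 192–197, 1950.

[13] V. Fabian, "Stochastic approximation of minima with improved asymptotic speed," *Ann. Math. Stat.*, vol. 38, pp. 191–200, 1967.

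[14] A. A. Farzin, Y.-M. Pun, P. Braun, and I. Shames, "Spherical-design oracles for zeroth-order optimisation: Deterministic, variance-free gradient estimation," arXiv:2610.24373, 2026.

[15] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, pp. 588–624, 2007.

[16] G. Kuperberg, "Numerical cubature using error-correcting codes," *SIAM J. Numer. Anal.*, vol. 44, pp. 897–907, 2006.

[17] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[18] F. Lust-Piquard and G. Pisier, "Non commutative Khintchine and Paley inequalities," *Ark. Mat.*, vol. 29, pp. 241–260, 1991.

[19] L. A. Prashanth, S. Bhatnagar, N. Bhavsar, M. Fu, and S. I. Marcus, "Random directions stochastic approximation with deterministic perturbations," arXiv:1808.02871, 2018.

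[20] Z. Qin, D. Chen, B. Qian, B. Ding, Y. Li, and S. Deng, "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," in *Proc. Int. Conf. Machine Learning*, 2024.

[21] P. Sadegh and J. C. Spall, "Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1480–1484, 1998.

[22] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.

[24] X. Xiong, I-J. Wang, and M. C. Fu, "Randomized-direction stochastic approximation algorithms using deterministic sequences," in *Proc. Winter Simulation Conf.*, 2002.

[25] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Sharp minimax rates for highly smooth strongly convex zeroth-order optimization," arXiv:2610.00276, 2026.
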